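\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbS}{\mathbb{S}}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}
\newcommand{\im}[1]{{\prec}[#1]}
\newcommand{\pre}[1]{{\prec}^{-1}[#1]}

\title{Modal Characterizations on Proto-Subordination Algebras via Images of Directed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang characterized a list of first-order conditions on proto-subordination algebras by modal inequalities on their slanted algebras. We give a short, self-contained proof of this result, in its original setting of posets and semilattices. One lemma evaluates the modal terms as filters or ideals, and the first-order conditions are then, word for word, inclusions between these sets. We take directed sets to be nonempty and correct a misprint in one condition. Counterexamples show that both steps are necessary, and we also prove every item that remains true without nonemptiness. As an application, we derive the characterization of the diamond output operators of input/output logic for arbitrary relations on bounded lattices.
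\end{abstract}

\section{Introduction}
Input/output logic \cite{MvdT} represents a system of conditional norms as a binary relation on formulas, and studies the closures of this relation under various rules. Several of these rules are also axioms of {\em subordination algebras} \cite{BBSV}. Starting from this observation, De Domenico et al.~\cite{source} interpret normative systems on {\em proto-subordination algebras}, that is, posets $A$ with a binary relation $\prec$. The relation induces maps $\Diamond$ and $\blacksquare$ from $A$ to its canonical extension, and so, under directedness assumptions, a {\em slanted algebra} in the sense of \cite{DRP}. The main result, \cite[Proposition 3.7]{source}, matches conditions on $\prec$, such as transitivity, cumulative transitivity and contraposition, with inequalities in $\Diamond$ and $\blacksquare$.

The original proof goes through the conditions one at a time, mostly treating the two implications separately, and verifies along the way that several auxiliary sets are directed. Its authors streamlined it in \cite[Proposition 5.1]{OP}. That paper develops compactness lemmas (restated in \cite[Propositions 2.2, 2.3 and Lemma 2.9]{CIC}) which replace a closed or open argument of a connective by a witness in $A$. In \cite{CIC}, the method is turned into an algorithm for an infinite class of inequalities on bounded lattices. For Boolean algebras, translations of modal formulas into the language of $\prec$ had been studied in \cite[Section 4]{DRHS}.

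In this paper, we evaluate terms instead of transforming inequalities. If $D\subseteq A$ is down-directed, then $\Diamond\bigwedge D=\bigwedge\im{D}$. Since $D$ need not be upward closed, this identity can be iterated without introducing witnesses. For instance, it gives at once
\[\Diamond(a\wedge\Diamond a)=\bigwedge\{c\mid\exists b(a\prec b\ \&\ a\wedge b\prec c)\},\]
and the formula in braces is the premise of cumulative transitivity. Comparing two such sets proves both implications together. The whole proof consists of one lemma and a table, with a few more lines for the remaining items. Compactness is invoked once, and no argument about witnesses or directedness is needed for the individual conditions.

The ingredients are not new. That closed elements correspond to filters is classical \cite{GH,DGP}. Treating $\prec$ as an operator with values in filters or ideals is the idea of Celani's quasi-modal algebras \cite{Celani}, and taking images of theories is how outputs are defined in \cite{MvdT}. The identity above is \cite[Lemma 3.6]{source}, and we prove it afresh. Our contribution is the reduction of the characterization result to these elementary facts.

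Two points in the statement of \cite{source} need care. First, the images of points under $\prec$ and its converse must be nonempty when they are assumed to be directed. This is needed where compactness is applied to them in \cite[Lemma 3.1]{source}, but the printed conditions (DD) and (UD) omit it. Second, two occurrences of $\prec$ are reversed in the printed condition (SL2). We adjust both points, and show that nothing true of the printed statement is lost by doing so.

\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:main} proves the characterization result (cf.~Proposition \ref{prop:main}). Section \ref{sec:appl} applies it to output operators (cf.~Proposition \ref{prop:output}), and Section \ref{sec:concl} concludes. Appendix \ref{app} determines which items hold under the conditions as printed in \cite{source}.

\section{Preliminaries}\label{sec:prelim}

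\subsection{Proto-subordination algebras}
Let $A$ be a poset. For $X\subseteq A$, we write $\up X$ and $\down X$ for the upward and downward closures of $X$. A subset is {\em down-directed} if it is nonempty and contains a lower bound of any two of its elements. A {\em filter} is a down-directed up-set. {\em Up-directed} sets and {\em ideals} are defined dually. When $A$ has the relevant operation, we put $X\wedge Y:=\{x\wedge y\mid x\in X,\ y\in Y\}$, and likewise for $X\vee Y$.

\begin{definition}
A {\em proto-subordination algebra} is a pair $\bbS=(A,\prec)$, where $A$ is a poset and ${\prec}\subseteq A\times A$. For $X\subseteq A$, let
\[\im{X}:=\{c\mid\exists x\in X\,(x\prec c)\},\qquad \pre{X}:=\{c\mid\exists x\in X\,(c\prec x)\},\]
with braces omitted for singletons. We use the following conditions, read universally, whenever $A$ has the operations they mention.
\begin{center}
\begin{tabular}{rl}
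($\top$) & $\top\prec\top$\\
(SI) & $a\leq b\prec c\Rightarrow a\prec c$\\
(WO) & $a\prec b\leq c\Rightarrow a\prec c$\\
(DD) & $\im{a}$ is down-directed\\
(UD) & $\pre{a}$ is up-directed\\
(AND) & $a\prec b\ \&\ a\prec c\Rightarrow a\prec b\wedge c$\\
(OR) & $a\prec c\ \&\ b\prec c\Rightarrow a\vee b\prec c$\\
(T) & $a\prec b\ \&\ b\prec c\Rightarrow a\prec c$\\
(D) & $a\prec c\Rightarrow\exists b(a\prec b\ \&\ b\prec c)$\\
(CT) & $a\prec b\ \&\ a\wedge b\prec c\Rightarrow a\prec c$\\
(S6) & $a\prec b\Rightarrow\neg b\prec\neg a$\\
(S9) & $\exists c(c\prec b\ \&\ x\prec a\vee c)\Leftrightarrow\exists a'\exists b'(a'\prec a\ \&\ b'\prec b\ \&\ x\leq a'\vee b')$\\
(SL1) & $c\prec a\vee b\Rightarrow\exists a'\exists b'(a'\prec a\ \&\ b'\prec b\ \&\ c\prec a'\vee b')$\\
(SL2) & $a\wedge b\prec c\Rightarrow\exists a'\exists b'(a\prec a'\ \&\ b\prec b'\ \&\ a'\wedge b'\prec c)$
\end{tabular}
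\end{center}
The two implications in (S9) are denoted (S9$\Rightarrow$) and (S9$\Leftarrow$). We call $\bbS$ {\em directed} if it satisfies (SI), (WO), (DD) and (UD).
\end{definition}

\subsection{Canonical extensions and slanted algebras}
\begin{definition}
Let $A$ be a subposet of a complete lattice $A^\delta$. Meets of down-directed subsets of $A$ are called {\em closed}, and joins of up-directed subsets of $A$ are called {\em open}. The lattice $A^\delta$ is a {\em canonical extension} of $A$ if the following hold.
\begin{enumerate}
\item {\em Denseness}: every element is a join of closed elements and a meet of open elements.
\item {\em Compactness}: if $D\subseteq A$ is down-directed, $U\subseteq A$ is up-directed and $\bigwedge D\leq\bigvee U$, then $d\leq u$ for some $d\in D$ and $u\in U$.
\end{enumerate}
\end{definition}
Every poset has a canonical extension, unique up to an isomorphism fixing the poset \cite[Section 2]{DGP}. This is the only result that we use without proof. Below, $\bigwedge$ and $\bigvee$ are computed in $A^\delta$, while $a,b,c$ range over $A$, $k$ over closed elements, $o$ over open elements, and $u$ over $A^\delta$.

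A monotone map $f:A\to A^\delta$ has two monotone extensions to $A^\delta$:
\begin{align*}
f^\sigma k&:=\bigwedge\{fa\mid k\leq a\}, & f^\sigma u&:=\bigvee\{f^\sigma k\mid k\leq u\},\\
f^\pi o&:=\bigvee\{fa\mid a\leq o\}, & f^\pi u&:=\bigwedge\{f^\pi o\mid u\leq o\}.
\end{align*}

An antitone involution $\neg$ of $A$ is an isomorphism from $A$ to $A^{op}$. Since $(A^\delta)^{op}$ is a canonical extension of $A^{op}$, uniqueness extends $\neg$ to a dual automorphism of $A^\delta$, which exchanges all meets and joins. In particular, $\neg o=\bigwedge\{\neg a\mid a\leq o\}$ and, by denseness, $\neg u=\bigvee\{\neg o\mid u\leq o\}$. These are the clauses defining $\neg^\sigma$ in \cite{source}, and the dual clauses define $\neg^\pi$. So both extensions used there coincide with this one.

\begin{definition}
For $\bbS=(A,\prec)$, let $\bbS^*:=(A,\Diamond,\blacksquare)$, where
\[\Diamond a:=\bigwedge\im{a},\qquad\blacksquare a:=\bigvee\pre{a}.\]
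We write $\bbS^*\models s\leq t$ if the inequality holds in $A^\delta$ whenever its variables take values in $A$. Applied to compound terms, $\Diamond$ means $\Diamond^\sigma$ and $\blacksquare$ means $\blacksquare^\pi$. We use these extensions only under (SI) and (WO), which make $\Diamond$ and $\blacksquare$ monotone.
\end{definition}
Under (DD) and (UD), $\Diamond a$ is closed and $\blacksquare a$ is open, and $\bbS^*$ is the {\em slanted algebra} associated with $\bbS$.

{\em Order duality} refers to passing from $(A,\prec)$ to $(A^{op},\succ)$. It exchanges $\Diamond$ with $\blacksquare$, (SI) with (WO), (DD) with (UD), and (SL1) with (SL2), and it fixes (S6).

\section{Modal terms as filters and ideals}\label{sec:main}

\begin{lemma}\label{lem}
Let $\bbS=(A,\prec)$, and let $D,E\subseteq A$ be down-directed.
\begin{enumerate}[label=(\roman*)]
\item For any $X\subseteq A$, we have $\bigwedge D\leq\bigwedge X$ iff $X\subseteq\up D$.
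\item If $A$ is a meet-semilattice, then its binary meets are meets in $A^\delta$, the set $D\wedge E$ is down-directed, and $\bigwedge D\wedge\bigwedge E=\bigwedge(D\wedge E)$.
\item If $\bbS\models\mathrm{(SI)+(WO)+(DD)}$, then $\im{D}$ is a filter and $\Diamond\bigwedge D=\bigwedge\im{D}$.
\end{enumerate}
The order duals hold for up-directed sets, joins, ${\prec}^{-1}$ and $\blacksquare$.
\end{lemma}
\begin{proof}
(i) By compactness, $\bigwedge D\leq x$ iff $x\in\up D$, for each $x\in X$.

(ii) By (i), the elements of $A$ above a closed $k$ form a filter. So $k\leq a$ and $k\leq b$ imply $k\leq a\wedge b$, and the first claim follows by denseness. The other two hold because $\wedge$ is monotone and $D,E$ are nonempty.

(iii) The set $\im{D}$ is the union of the filters $\im{d}$ for $d\in D$. By (SI), these are directed under inclusion, so their union is a filter. By (i) and (SI),
\[\Diamond\bigwedge D=\bigwedge\{\Diamond a\mid a\in\up D\}=\bigwedge\im{\up D}=\bigwedge\im{D}.\qedhere\]
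\end{proof}

The items below are numbered as in \cite[Proposition 3.7]{source}.

\begin{proposition}\label{prop:main}
Let $\bbS=(A,\prec)$ be a proto-subordination algebra.
\begin{enumerate}[label=(\roman*)]
\item ${\prec}\subseteq{\leq}$ \ iff \ $\bbS^*\models a\leq\Diamond a$ \ iff \ $\bbS^*\models\blacksquare a\leq a$.
\item Under {\rm(WO)} and {\rm(DD)}: \ ${\leq}\subseteq{\prec}$ \ iff \ $\bbS^*\models\Diamond a\leq a$.
\item Under {\rm(SI)}, {\rm(WO)} and {\rm(DD)}:
\begin{enumerate}[label=(\alph*)]
\item $\bbS\models\mathrm{(T)}$ \ iff \ $\bbS^*\models\Diamond a\leq\Diamond\Diamond a$;
\item $\bbS\models\mathrm{(D)}$ \ iff \ $\bbS^*\models\Diamond\Diamond a\leq\Diamond a$.
\end{enumerate}
\item Under {\rm(SI)}, {\rm(WO)} and {\rm(DD)}, if $A$ is a meet-semilattice:
\begin{enumerate}[label=(\alph*)]
\item $\bbS\models\mathrm{(CT)}$ \ iff \ $\bbS^*\models\Diamond a\leq\Diamond(a\wedge\Diamond a)$;
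\item $\bbS\models\mathrm{(SL2)}$ \ iff \ $\bbS^*\models\Diamond(\Diamond a\wedge\Diamond b)\leq\Diamond(a\wedge b)$.
\end{enumerate}
\item Under {\rm(SI)}, condition {\rm(CT)} implies {\rm(T)}.
\item If $\bbS$ is directed and $\neg$ is an antitone involution of $A$:\footnote{The self-adjointness assumed in \cite{source} holds for every antitone involution.}
\begin{enumerate}[label=(\alph*)]
\item $\bbS\models\mathrm{(S6)}$ \ iff \ $\bbS^*\models\neg\Diamond a=\blacksquare\neg a$, and then $\blacksquare a=\neg\Diamond\neg a$;
\item $\bbS\models\mathrm{(S6)}$ \ iff \ $\bbS^*\models\Diamond\neg a=\neg\blacksquare a$, and then $\Diamond a=\neg\blacksquare\neg a$.
\end{enumerate}
\item Under {\rm(SI)}, {\rm(WO)} and {\rm(UD)}, if $A$ is a join-semilattice:
\begin{enumerate}[label=(\alph*)]
\item $\bbS\models(\mathrm{S9}{\Rightarrow})$ \ iff \ $\bbS^*\models\blacksquare(a\vee\blacksquare b)\leq\blacksquare a\vee\blacksquare b$;
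\item $\bbS\models(\mathrm{S9}{\Leftarrow})$ \ iff \ $\bbS^*\models\blacksquare a\vee\blacksquare b\leq\blacksquare(a\vee\blacksquare b)$;
\item $\bbS\models\mathrm{(SL1)}$ \ iff \ $\bbS^*\models\blacksquare(a\vee b)\leq\blacksquare(\blacksquare a\vee\blacksquare b)$.
\end{enumerate}
\end{enumerate}
\end{proposition}
\begin{proof}
Item (i) restates the definitions of meet and join. For (ii), $\im{a}$ is a filter, so Lemma \ref{lem}(i) gives $\Diamond a\leq a$ iff $\up a\subseteq\im{a}$. For (v), if $a\prec b\prec c$, then $a\wedge b\prec c$ by (SI), so $a\prec c$ by (CT).

(iii), (iv), (vii) Starting from singletons, Lemma \ref{lem}(ii),(iii) and their duals evaluate each term in the table below. Each term in the upper part is the meet of the filter next to it, and each term in the lower part is the join of the ideal next to it.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
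\hline
Term & Set & $x$ belongs to the set iff\\
\hline
$\Diamond a$ & $F_1=\im{a}$ & $a\prec x$\\
$\Diamond\Diamond a$ & $F_2=\im{\im{a}}$ & $\exists b(a\prec b\ \&\ b\prec x)$\\
$\Diamond(a\wedge\Diamond a)$ & $F_3=\im{\{a\}\wedge\im{a}}$ & $\exists b(a\prec b\ \&\ a\wedge b\prec x)$\\
$\Diamond(a\wedge b)$ & $F_4=\im{a\wedge b}$ & $a\wedge b\prec x$\\
$\Diamond(\Diamond a\wedge\Diamond b)$ & $F_5=\im{\im{a}\wedge\im{b}}$ & $\exists a'\exists b'(a\prec a'\ \&\ b\prec b'\ \&\ a'\wedge b'\prec x)$\\
\hline
$\blacksquare(a\vee\blacksquare b)$ & $I_1=\pre{\{a\}\vee\pre{b}}$ & $\exists c(c\prec b\ \&\ x\prec a\vee c)$\\
$\blacksquare a\vee\blacksquare b$ & $I_2=\down(\pre{a}\vee\pre{b})$ & $\exists a'\exists b'(a'\prec a\ \&\ b'\prec b\ \&\ x\leq a'\vee b')$\\
\hline
\end{tabular}
\end{center}
By the last column, the conditions are the following inclusions, for all $a$ and $b$:
\[
\begin{array}{lll}
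\mathrm{(T)}:\ F_2\subseteq F_1,\quad & \mathrm{(D)}:\ F_1\subseteq F_2, & \mathrm{(CT)}:\ F_3\subseteq F_1,\\[1mm]
\mathrm{(SL2)}:\ F_4\subseteq F_5,\quad & (\mathrm{S9}{\Rightarrow}):\ I_1\subseteq I_2,\quad & (\mathrm{S9}{\Leftarrow}):\ I_2\subseteq I_1.
\end{array}
\]
By Lemma \ref{lem}(i) and its dual, $F_i\subseteq F_j$ iff $\bigwedge F_j\leq\bigwedge F_i$, and $I_i\subseteq I_j$ iff $\bigvee I_i\leq\bigvee I_j$. These are the stated inequalities. Item (vii)(c) is the order dual of (iv)(b).

(vi) The elements $\neg\Diamond a$ and $\blacksquare\neg a$ are the joins of the ideals $\{\neg b\mid a\prec b\}$ and $\{\neg b\mid\neg b\prec\neg a\}$. By the dual of Lemma \ref{lem}(i), they are equal iff these ideals are equal. So the identity in (a) is valid iff $a\prec b\Leftrightarrow\neg b\prec\neg a$ for all $a,b$, which is (S6) because $\neg$ is involutive. Substituting $\neg a$ for $a$ gives $\blacksquare a=\neg\Diamond\neg a$. Item (b) is the order dual of (a).
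\end{proof}

\section{Applications}\label{sec:appl}
We now derive the diamond statements of \cite[Proposition 4.1]{source}, without assuming that $\bbS$ is directed. Let $\prec_1$ be the least relation that contains $\prec$ and satisfies ($\top$), (SI), (WO) and (AND). Define $\prec_2$ by also requiring (OR), $\prec_3$ by also requiring (CT), and $\prec_4$ by requiring both. The associated maps $\Diamond_i$ are the algebraic counterparts of the four output operations of \cite{MvdT}. A map $f:A\to A^\delta$ is {\em regular} if $f(a\vee b)=fa\vee fb$ for all $a,b$.

\begin{proposition}\label{prop:output}
Let $\prec$ be any relation on a meet-semilattice $A$ with top, and for $i=2,4$ assume that $A$ is a lattice. Then $\Diamond_i$ is the largest monotone map $f:A\to A^\delta$ that lies pointwise below $\Diamond$, is regular if $i=2,4$, and satisfies $fa\leq f^\sigma(a\wedge fa)$ for all $a$ if $i=3,4$.
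\end{proposition}
\begin{proof}
The relation $\prec_i$ contains $\prec$ and satisfies (SI), (WO) and (DD). So $\Diamond_i$ is monotone and below $\Diamond$, and for $i=3,4$ it satisfies the inequality by Proposition \ref{prop:main}(iv)(a). For $i=2,4$, suppose $\Diamond_ia\vee\Diamond_ib\leq\bigvee U$ with $U\subseteq A$ up-directed. By compactness, directedness and (WO), some $c\in U$ satisfies $a\prec_ic$ and $b\prec_ic$. Hence $\Diamond_i(a\vee b)\leq c\leq\bigvee U$ by (OR). Regularity follows by denseness and monotonicity.

Now let $f$ have the stated properties, and put $a\prec_fb$ iff $fa\leq b$. This relation contains $\prec$ and satisfies (SI), (WO) and (AND). It satisfies ($\top$) because, by denseness, the top of $A$ is the top of $A^\delta$. If $f$ is regular, it satisfies (OR). For $i=3,4$ it satisfies (CT), since $fa\leq b$ gives $fa\leq f^\sigma(a\wedge fa)\leq f(a\wedge b)$. Therefore ${\prec_i}\subseteq{\prec_f}$, that is, $fa\leq\Diamond_ia$ for every $a$.
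\end{proof}

\begin{remark}
The cited proposition also makes claims about the boxes $\blacksquare_i$ of a directed $\bbS$. On a bounded lattice, those for $i=1,2$ reduce to the monotonicity and regularity of $\blacksquare$, because then ${\prec_1}={\prec_2}={\prec}$. Those for $i=3,4$ include $\blacksquare_i(a\vee\blacksquare_ia)\leq\blacksquare_ia$, which is false in general. Let $p$ be an atom of the four-element Boolean algebra, and put $a\prec b$ iff $a\leq\neg p$ or $b=\top$. This relation is directed and satisfies (CT), so ${\prec_3}={\prec_4}={\prec}$. However, $\blacksquare p=\neg p$ and $\blacksquare(p\vee\blacksquare p)=\top$. By order duality, the inequality corresponds to the dual of (CT) instead.
\end{remark}

\section{Conclusions}\label{sec:concl}
Under the hypotheses of Proposition \ref{prop:main}, each of the conditions (T), (D), (CT), (S6), (S9), (SL1) and (SL2) compares two filters or two ideals, and its modal counterpart compares their meets or joins. The argument does not depend on the particular terms. On a meet-semilattice with (SI), (WO) and (DD), set
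\[D_a:=\{a\},\qquad D_{s\wedge t}:=D_s\wedge D_t,\qquad D_{\Diamond t}:=\im{D_t}.\]
By Lemma \ref{lem} and induction, any inequality $s\leq t$ between terms in $\wedge$ and $\Diamond$ holds under an assignment into $A$ iff $D_t\subseteq\up D_s$, which is a first-order condition. Terms in which $\Diamond$ and $\blacksquare$ alternate are outside the scope of this argument; for those, see \cite{CIC}.

\appendix
\section{The conditions as originally printed}\label{app}
This appendix is not needed for the proofs above.

The version of (SL2) in \cite[Definition 2.3]{source} has $a'\prec a$ and $b'\prec b$ in place of $a\prec a'$ and $b\prec b'$. Ours is the order dual of (SL1), and is axiom (P5) in \cite[Section 2.3]{OP}. With the printed version, item (iv)(b) is false. On the four-element Boolean algebra, put $a\prec b$ iff $a=\bot$ or $b=\top$. This relation is directed, and satisfies the printed condition with $a'=b'=\bot$. But for an atom $p$ we have $\Diamond(\Diamond p\wedge\Diamond\neg p)=\top$ and $\Diamond(p\wedge\neg p)=\bot$.

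It remains to consider empty images.

\begin{proposition}
Weaken {\rm(DD)} and {\rm(UD)} by allowing $\im{a}$ and $\pre{a}$ to be empty, and keep all other definitions. Then items {\rm(i)}, {\rm(iii)(a)}, {\rm(iv)(a)}, {\rm(v)} and {\rm(vi)} of Proposition \ref{prop:main} remain true, and each of the other items becomes false.
\end{proposition}
\begin{proof}
Items (i) and (v) do not involve these conditions.

(iii)(a), (iv)(a) The identity in Lemma \ref{lem}(iii) does not use (DD). So if $\im{a}\neq\varnothing$, the first three rows of the table still give the values of the terms. Moreover $F_1$ is a filter, and Lemma \ref{lem}(i), in which $X$ is arbitrary, gives both equivalences at $a$. If $\im{a}=\varnothing$, then (T) and (CT) hold vacuously at $a$. Also $\Diamond a=\top$, so the inequalities read $\Diamond a\leq\Diamond\top$ and $\Diamond a\leq\Diamond a$, and both hold.

(vi) By duality, it suffices to treat (a). Condition (S6) gives the identity as before. Conversely, assume the identity and let $a\prec b$. From $\Diamond a\leq b$ and $a\leq\blacksquare b=\neg\Diamond\neg b$ we get $\neg b\leq\blacksquare\neg a$ and $\Diamond\neg b\leq\neg a$. If $\pre{\neg a}$ is empty, then $\neg b=\bot\leq a\prec b$, so $\im{\neg b}$ is nonempty. Thus $\pre{\neg a}$ is an ideal or $\im{\neg b}$ is a filter, and Lemma \ref{lem}(i) or its dual gives $\neg b\prec\neg a$.

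The counterexamples are on finite chains, where $A^\delta=A$ and the weakened conditions hold automatically. All of them satisfy (SI) and (WO).
\begin{itemize}
\item On $0<1$, let ${\prec}=\{(0,0),(0,1)\}$. Then $\Diamond$ is the identity, so the inequalities in (ii) and (iv)(b) are valid. But $1\not\prec1$, and (SL2) fails because $1\wedge0\prec0$ and $\im{1}=\varnothing$.
\item On $0<1$, let ${\prec}=\{(0,1),(1,1)\}$. Then $\blacksquare$ is the identity, so the inequalities in (vii)(a) and (vii)(c) are valid. But (S9$\Rightarrow$) and (SL1) fail at $a=0$ and $b=c=x=1$, because $\pre{0}=\varnothing$.
\item On $0<1$, let ${\prec}=\{(0,1)\}$. Then $\Diamond$ is constant, so the inequality in (iii)(b) is valid, but (D) fails.
\item On $0<m<1$, let ${\prec}=\{(0,1),(m,1)\}$. The premise of (S9$\Leftarrow$) forces $a=b=1$ and $x\leq m$, so the condition holds with $c=m$. But $\blacksquare0\vee\blacksquare1=m$ and $\blacksquare(0\vee\blacksquare1)=0$, which refutes (vii)(b).\qedhere
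\end{itemize}
\end{proof}

\end{document}
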